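# Computational Limits of the Schrödinger Bridge Statistic on Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge statistic of Harchaoui, Liu and Pal is a Gibbs average of transport costs over all matchings between two samples of size $n$. Their chaos decomposition approximates it with remainder $o_p(n^{-1/2})$. We determine how small the remainder of an efficient approximation can be, for the quadratic cost on $[0,1]^d$ at fixed dimension and temperature. A deterministic polynomial-time algorithm attains $\exp(-(\log n)^{2-o(1)})$. Under the randomized exponential time hypothesis, the exponent $2$ cannot be raised for i.i.d. samples from any pair of efficiently samplable Lipschitz densities, including two uniform samples on the line. Under the same assumptions, the optimal exponent $g$ for computing $n^\alpha$ bits, $\alpha>1$, in time $\exp(n^{g})$ is $\min\{1,\alpha d/(d+1)\}$. The results also hold for the centered statistic used in two-sample testing.

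## 1 Introduction

Schrödinger [22] asked how a cloud of Brownian particles most likely moved between two observed configurations. With $n$ indistinguishable particles, every matching of initial to terminal positions is a possible explanation, and its likelihood is a product of heat kernels. Harchaoui, Liu and Pal [14] average the transport cost over these explanations. They call the result $T_n$ the Schrödinger bridge statistic and use it to test whether two samples have the same law.

Since the average has $n!$ terms, they approximate it in two ways. One is Gibbs sampling. The other is a first order chaos decomposition, which replaces $T_n$ by a sum of independent terms with remainder $o_p(n^{-1/2})$. A second order term lowers the remainder to $o_p(n^{-1})$ [13]. This raises the question of where such improvements must stop.

The normalizing constant of the average is a permanent. Permanents are hard in the worst case [8, 23], even for generalized Vandermonde matrices in the algebraic model [7]. They are also hard on average for matrices with independent entries [1, 4, 5, 16]. These results do not cover $T_n$. Its matrix has only $2nd$ parameters, all entries are within a constant factor of one another, and $T_n$ reveals only a logarithmic derivative of the permanent. As for algorithms, $k\ge\log n$ bits cost $2^{O(k)}$ by Monte Carlo [15], $n^{O(k)}$ by Barvinok's method [3], and $2^n\operatorname{poly}(n,k)$ by Ryser's formula [21].

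We show that polynomial time yields $(\log n)^{2\pm o(1)}$ bits of $T_n$, for the quadratic cost on a cube of any fixed dimension at any fixed temperature. The lower bound assumes the randomized exponential time hypothesis and holds for i.i.d. samples from efficiently samplable Lipschitz densities. Under the same assumptions we find the optimal time exponent for $n^\alpha$ bits when $\alpha>1$. In particular, on the line, where optimal transport reduces to sorting, Ryser's formula is nearly optimal for $n^2$ bits.

## 2 Background

**Schrödinger bridge statistic.** Fix $d\ge1$ and a rational $\epsilon>0$. For $X,Y\in([0,1]^d)^n$ and a permutation $\sigma\in\mathcal S_n$, let $c_\sigma=\sum_i|X_i-Y_{\sigma_i}|^2$. The statistic and its centered version [14] are
$$T_n(X,Y)=\frac1n\,\frac{\sum_\sigma c_\sigma e^{-c_\sigma/\epsilon}}{\sum_\sigma e^{-c_\sigma/\epsilon}},\qquad \bar T_n=T_n(X,Y)-\tfrac12T_n(X,X)-\tfrac12T_n(Y,Y).$$
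Both are $\operatorname{poly}(n)$-Lipschitz in the data. We put $\beta=2/\epsilon$ and $(n)_\ell=n!/(n-\ell)!$, and write $\log$ for the binary logarithm. Constants $c,C>0$ may depend on all fixed parameters.

**Model of computation.** An algorithm is a randomized Turing machine that receives polynomially many binary digits of each coordinate. It *computes $k$ bits* if its error is at most $2^{-k}$. In statements about i.i.d. samples, $X$ and $Y$ are independent samples from $\rho_0$ and $\rho_1$. The algorithm may depend on these densities, and probabilities refer to both the data and its coins.

**Assumption 1.** The densities $\rho_0,\rho_1$ are Lipschitz on $[0,1]^d$. The first $b$ digits of a draw from either can be generated in time $\operatorname{poly}(b)$, up to total variation error $2^{-b}$.

**Assumption 2** (Randomized exponential time hypothesis). For some $c>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $v$ variables in time $2^{cv}$.

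We use Assumption 2 only through [8, Theorem 1.3(iii)]: it rules out a bounded-error algorithm that computes permanents of $0/1$ matrices with $m$ ones in time $2^{o(m)}$.

## 3 Bridges between complex points

Our hard instances have complex coordinates. We reach them from real samples by analytic continuation.

**Energy and rectangles.** For $x,y\in(\mathbb C^d)^r$ and the bilinear pairing $\langle\cdot,\cdot\rangle$, define
$$S_\sigma=\sum_{i=1}^r\langle x_i,y_{\sigma_i}\rangle,\qquad Z=\sum_\sigma e^{S_\sigma},\qquad \mathcal E(x,y)=\frac1Z\sum_\sigma S_\sigma e^{S_\sigma}.$$
We call $|Z|/\sum_\sigma|e^{S_\sigma}|$ the *coherence* of $(x,y)$. Expanding the squares gives
$$T_n(X,Y)=\frac1n\sum_i(|X_i|^2+|Y_i|^2)-\frac\epsilon n\,\mathcal E(\beta X,Y).\tag{1}$$

A *rectangle* consists of configurations $x^\pm,y^\pm$, and its corners are the four pairs $(x^\pm,y^\pm)$. Write
$$\square f=f(x^+,y^+)-f(x^-,y^+)-f(x^+,y^-)+f(x^-,y^-).$$
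This operation removes every function of $x$ alone or of $y$ alone. Translating all $x$-points by one vector and all $y$-points by another adds to $S_\sigma$ a sum of such functions, independent of $\sigma$. Translations therefore preserve coherence and $\square\mathcal E$.

**Fourier permanents.** An *$(N,q)$-Fourier matrix* is an $N\times N$ matrix $H_{ij}=\exp(2\pi\mathrm i\,u_ia_j/q)$ with integers $0\le u_i,a_j<q$. The next lemma is proved in the Appendix. Our exponents are sharp because both $N$ and $q$ are almost linear in $m$.

**Lemma 1.** *The permanent of a $0/1$ matrix with $m$ ones can be computed in time $2^{O(m/\log^2m)}$, given an oracle that approximates permanents of $(N,q)$-Fourier matrices within $1/4$. The queries satisfy $m\le N\le q\le m^{1+o(1)}$.*

**The planted rectangle.** Given such an $H$, let $L=\lceil q^{1/d}\rceil$ and $r\ge2N$. For $j\le N$, let $y_j^+\in\mathbb Z^d$ be the vector of base-$L$ digits of $a_j$, least significant first, plus $Le_1$. Let $\vartheta_i\in[0,1)^d$ have coordinates $u_iL^{s-1}/q \bmod 1$, $s\in[d]$. Then
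$$H'_{ij}:=\exp(2\pi\mathrm i\langle\vartheta_i,y_j^+\rangle)$$
is $H$ with its rows multiplied by known phases.

Call $\gamma\in\mathbb C$ *admissible* if $\operatorname{Re}\gamma=-L^{-1}\ln(16N^2)$ and $0\le\operatorname{Im}\gamma<2\pi$. For $i\le N$, set
$$x_i^-=2\pi\mathrm i\,\vartheta_i+\gamma e_1,\qquad x_i^+=x_i^-+2\pi\mathrm i\,e_1,\qquad y_i^-=0.$$
For $N<i\le r$, set $x_i^\pm=y_i^\pm=0$.

**Lemma 2.** *Let $2\le N\le q\le N^2$. For admissible $\gamma$, every corner of the planted rectangle has coherence at least $3/4$. There is $\kappa=O(N\log r)$ such that $\operatorname{per}H$ can be computed within $1/4$, in time $\operatorname{poly}(N,\log r)$, from an oracle giving $\square\mathcal E$ within $2^{-\kappa}$ at admissible $\gamma$.*

*Proof.* At the corners with $y^-$, every $S_\sigma$ is zero. At the other two, the weights $e^{S_\sigma}$ coincide. Each is a unimodular multiple of $w^{\deg\sigma}$, where $w=e^\gamma$ and $\deg\sigma=\sum_{i\le N}y^+_{\sigma_i,1}$.

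The number of permutations that send exactly $\ell$ elements of $[N]$ into $[N]$ is
$$p_\ell=N!\,(r-N)!\binom N\ell\binom{r-N}{N-\ell}\le N^{2\ell}p_0.$$
Their degrees are at least $L\ell$, and their weights equal one if $\ell=0$. Thus $\Phi(w)=Z/p_0$ is a polynomial with $\Phi(0)=1$. When $|w|^L\le1/(8N^2)$, the weights with $\ell\ge1$ have total modulus at most $p_0/7$. This proves the coherence bound.

The maximal degree $\Delta=\sum_jy^+_{j,1}<2NL$ occurs exactly when $\sigma[N]=[N]$. Hence the coefficient of $w^\Delta$ in $\Phi$ is $\operatorname{per}H'/(r-N)_N$. Passing from $x^-$ to $x^+$ adds $2\pi\mathrm i\deg\sigma$ to $S_\sigma$, so
$$\square\mathcal E=2\pi\mathrm i\,w\Phi'(w)/\Phi(w).$$

Put $w_0=(16N^2)^{-1/L}$ and $\psi(v)=\ln\Phi(w_0v)=\sum_{s\ge1}\psi_sv^s$. This function is analytic and bounded by one on $|v|\le2^{1/L}$, so $|\psi_s|\le2^{-s/L}$. The oracle gives $v\psi'(v)$ on the unit circle within $\eta=2^{-\kappa}$. Choose $M>\Delta$, polynomial in $N$ and $\kappa$, with $\sum_{s\ge M}s2^{-s/L}\le\eta$. Fourier inversion on the $M$-th roots of unity gives each of $\psi_1,\dots,\psi_\Delta$ within $2\eta$.

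Exponentiate the resulting polynomial modulo $v^{\Delta+1}$. The result agrees with $\Phi(w_0v)e^{E(v)}$ for a polynomial $E$ with $|E|\le2\Delta\eta$ on the unit circle. By Cauchy's estimate, the coefficient of $v^\Delta$ has error $O(\Delta\eta)$. To obtain $\operatorname{per}H'$, we multiply it by $w_0^{-\Delta}(r-N)_N\le(16N^2)^{2N}r^N$. So $\kappa=O(N\log r)$ suffices. □

**Continuation of a ratio.** The energy has poles, and an algorithm may fail on some samples. We handle both with a Berlekamp–Welch argument. Versions for rational functions [19], for noisy values [5], and with linear programming decoders [17, 20] are known. We need the following version for entire functions, proved in the Appendix.

**Lemma 3.** *Let $K\ge2$ be an integer. Let $F,G$ be entire, with $|F|,|G|\le2^K$ on $|z|\le32$ and $|G(\mathrm i)|\ge2^{-K}$. Put $z_l=l/(10K^3)$ for $l\in[10K]$. Suppose that rationals $|v_l|\le2^K$ satisfy*
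$$|F(z_l)-v_lG(z_l)|\le2^{-\lceil C_0K\log K\rceil}$$
*for all but $K$ indices, where $C_0$ is a large absolute constant. Then $F(\mathrm i)/G(\mathrm i)$ can be computed within $2^{-K}$ from $(v_l)$ in polynomial time.*

## 4 Lower bounds

Write $\alpha_d=\min\{1,\alpha d/(d+1)\}$.

**Theorem 1** (Hardness). *Suppose Assumptions 1 and 2 hold. Let $T$ be $T_n$ or $\bar T_n$, and let $\alpha,\delta>0$. No algorithm does any of the following with probability at least $0.99$ for all large $n$:*

*(a) compute $(\log n)^{2+\delta}$ bits of $T$ on i.i.d. samples in polynomial time;*

*(b) compute $n^\alpha$ bits of $T$ on i.i.d. samples in time $\operatorname{poly}(n)\,2^{n^{\alpha_d-\delta}}$, provided that $\alpha>1$ or $d=1$;*

*(c) compute $n^\alpha$ bits of $T$ on every input in time $\operatorname{poly}(n)\,2^{n^{\alpha_d-\delta}}$.*

*Proof.* Suppose an algorithm computes $k$ bits at sample size $n$. We use it to compute the permanent of a $0/1$ matrix with $m$ ones, for large $m$. By Lemmas 1 and 2, it suffices to evaluate $\square\mathcal E$ within $2^{-\kappa}$ on planted rectangles. We choose $n\ge2N$ in Step 5. Since $L\ge m^{1/d}$, we may assume $|\operatorname{Re}\gamma|\le1$.

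*Step 1. Choose real starting data and a target rectangle of size $n$.* We use three schemes.

- **Scheme I.** Start from i.i.d. samples $X,Y$. The target is the planted rectangle with $r=n$.
- **Scheme II.** Start from i.i.d. samples $X,Y$. Take the planted rectangle with $r=2N$. Translate its $x$-points by $(\beta+2)e_1$ and its $y$-points by $\lambda e_1$, where $\lambda=C(\kappa+L+\log n)$. Append the *background* points $\beta X_i$ and $Y_i$, $i>r$.
- **Scheme III.** Start with all $X_i,Y_i$ at the center $o$ of the cube. The target is the planted rectangle with $r=n$, with its $x$-points translated by $\beta o$ and its $y$-points by $o$.

In Schemes I and III, the target has the same coherences and the same $\square\mathcal E$ as the planted rectangle.

*Step 2. Remove the background in Scheme II.* Fix a corner. For planted indices $i,j$ and background indices $i',j'$,
$$\operatorname{Re}\langle x_i-x_{i'},\,y_j-y_{j'}\rangle\ge\lambda-1-\beta dL.$$
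Let $W_\ell$ be the sum of $|e^{S_\sigma}|$ over permutations that send exactly $\ell$ planted indices to the background. If $\ell\ge1$, such a permutation contains pairs $(i,j')$ and $(i',j)$. Replacing them by $(i,j)$ and $(i',j')$ lowers $\ell$ by one, and each resulting permutation has at most $n^2$ preimages. Hence
$$W_\ell\le\tau W_{\ell-1},\qquad \tau=n^2e^{1+\beta dL-\lambda}.$$

The sum of the weights with $\ell=0$ is a planted factor times a positive background factor. By Lemma 2 its modulus is at least $3W_0/4$. For large $C$, the corner therefore has coherence at least $1/2$, and
$$|\mathcal E-\mathcal E_{\rm planted}-\mathcal E_{\rm background}|=O(\tau\max_\sigma|S_\sigma|)=O(\tau n\lambda)\le2^{-\kappa-4}.$$
The background term cancels under $\square$. In every scheme, it now suffices to find $\square\mathcal E$ at the target within $2^{-\kappa-2}$.

*Step 3. Join the data to the target.* Move each point $p^0$ of $(\beta X,Y)$ to the corresponding target point $p^*$ along
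$$p(z)=(1+z^2)p^0+z\operatorname{Im}p^*-z^2\operatorname{Re}p^*.$$
This defines a rectangle for every $z$. It is real for real $z$ and equals the target at $z=\mathrm i$. Background points do not move, and neither do points of index $i>N$ in Scheme III.

Let $K_0=C\sum(1+|p^*|)$, summed over the moving points. On $|z|\le32$, all $x$-points are bounded and each $y$-point is $O(1+|p^*|)$. Thus, at each corner,
$$|S_\sigma(z)-S_\sigma(0)|\le K_0\quad\text{for all }\sigma.$$
On this disc, the entire functions $Z(z)/Z(0)$ and $\sum_\sigma S_\sigma(z)e^{S_\sigma(z)}/Z(0)$ are therefore bounded by $(K_0+\beta dn)e^{K_0}$. Coherence at the target gives $|Z(\mathrm i)|/Z(0)\ge e^{-K_0}/2$.

Put the four corners over a common denominator. Then $\square\mathcal E(z)=F(z)/G(z)$, where $F,G$ satisfy the bounds of Lemma 3 with $K=\lceil C(K_0+\kappa+\log n)\rceil$. Explicitly,
$$K=\begin{cases}O(n+NL+N\log n)&\text{in Scheme I},\\ O(N^2\log N+NL+N\log n)&\text{in Scheme II},\\ O(NL+N\log n)&\text{in Scheme III}.\end{cases}\tag{2}$$

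*Step 4. Query the algorithm.* At each node $z_l\le K^{-2}$, run the algorithm on the four data sets $(x^\pm(z_l)/\beta,\,y^\pm(z_l))$. By (1), the alternating sum of the true values is $-(\epsilon/n)\,\square\mathcal E(z_l)$. This holds for both statistics, because the centering terms cancel.

Let $v_l$ be the resulting estimate of $\square\mathcal E(z_l)$, clipped to $[-2^K,2^K]$. If all four answers are correct, then $|F(z_l)-v_lG(z_l)|\le4n2^{K-k}/\epsilon$. This meets the requirement of Lemma 3 provided that
$$k\ge CK\log K.\tag{3}$$

In Schemes I and II, a query applies to each moving sample point a map $U\mapsto(1+z_l^2)U+b$, where $b$ is deterministic and $|b|=O(z_l|p^*|)$. For a Lipschitz density on the cube, this changes the law by $O(z_l^2+|b|)$ in total variation, boundary layer included. Each query is therefore within total variation $O(z_lK_0)=O(1/K)$ of a pair of i.i.d. samples. In Scheme III, every query lies in the cube.

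Finite precision causes no difficulty. In Schemes I and II the query coordinates have bounded densities. So polynomially many digits of the sample and the target determine all required digits of a query, with probability $1-o(1)$. In Scheme III we round the rectangle and use the Lipschitz bound.

Each node is thus bad with probability at most $0.04+o(1)$. By Markov's inequality, at most $K$ of the $10K$ nodes are bad with probability at least $0.55$. In that event, Lemma 3 and Step 2 give the planted value of $\square\mathcal E$ within $2^{-\kappa-1}$. Repeat $Cm$ times independently and take medians of the real and imaginary parts. The error is then at most $2^{-\kappa}$, except with probability $2^{-m}$. A union bound covers all $2^{O(m/\log^2m)}$ required values.

*Step 5. Choose $n$.* For (a), use Scheme II with $n=2^{\lceil m^{1-c}\rceil}$, where $c>0$ is rational and $(1-c)(2+\delta)>2$. By (2), $K\le m^{2+o(1)}$, so (3) holds.

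For (b) and (c), choose a positive rational $g\in(\alpha_d-\delta,\alpha_d)$ and put $n=\lceil m^{1/g}\rceil$. Then $n\ge2N$, and
$$NL\le m^{1+1/d+o(1)}\le n^{\alpha-c}$$
for some $c>0$. So (3) holds in Scheme I if $\alpha>1$, in Scheme II if $d=1$, and in Scheme III always.

In each case, one call to the algorithm costs $2^{O(m^{1-c})}$ for some $c>0$. The permanent is computed in total time $2^{o(m)}$, contradicting Assumption 2. □

## 5 Matching algorithms

The upper bounds expand the permanent in a chaos series, as in [13, 14], but around the empirical Sinkhorn solution. They need neither assumption.

**Theorem 2** (Computation). *For $n\ge4$, $k\ge\log n$ and arbitrary data in $[0,1]^d$, a deterministic algorithm computes $k$ bits of $T_n$, and hence of $\bar T_n$, in time*
$$\operatorname{poly}(n,k)\,\exp\!\Big(C\min\Big\{n,\ k^{d/(d+1)},\ \frac{k\log^2k}{\log n}\Big\}\Big).$$

*Proof.* Let $f(t)=\ln\operatorname{per}[e^{t\langle X_i,Y_j\rangle}]$. Then $\mathcal E(\beta X,Y)=\beta f'(\beta)$ and $0\le f''\le(nd)^2$. Use (1) and a difference quotient, and increase $k$ by a constant factor. It then suffices to compute this permanent to relative error $2^{-k}$ for $t\in[\beta,\beta+1]$. Relative changes of $2^{-Ck}$ in its entries are harmless, so we may round the data. Ryser's formula [21] gives the first bound in the minimum.

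*Step 1. Scale the matrix.* Replace the kernel by its Taylor polynomial $\sum_{|\nu|\le Ck}t^{|\nu|}X_i^\nu Y_j^\nu/\nu!$, where $\nu\in\mathbb N^d$. Its values lie in $[1,e^{td}]$. Sinkhorn's iteration then contracts Hilbert's projective metric at a rate independent of $n$ [11]. So $O(k)$ iterations at precision $O(k)$ give scaling factors in $[1/C,C]$ and a scaled matrix $\Xi$ whose row and column averages are $1+O(2^{-Ck})$.

Put $\Pi=I-\mathbf{11}^\top/n$ and $B=\Pi\Xi\Pi$. Entrywise, $\mathbf{11}^\top+B=\Xi+O(2^{-Ck})\ge c$. It remains to approximate
$$D=\frac{\operatorname{per}(\mathbf{11}^\top+B)}{n!}=\sum_{\ell=0}^nD_\ell(B),\qquad D_\ell(B)=\frac1{(n)_\ell}\sum_{|S|=|S'|=\ell}\operatorname{per}B_{S,S'}.$$
A doubly stochastic matrix has permanent at least $n!/n^n$ [9, 10]. Hence $D\ge1$, and additive accuracy suffices.

The matrix $(1-c)\mathbf{11}^\top+B$ is nonnegative with row and column sums $(1-c)n$. Multiplying it by $\Pi$ on both sides shows that $\|B\|_{\rm op}\le(1-c)n$. Moreover, $B=B(1)$, where
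$$B(\zeta)=\sum_{|\nu|\le Ck}\frac{(\zeta t)^{|\nu|}}{\nu!}\,a_\nu b_\nu^\top\tag{4}$$
for explicit rational vectors $a_\nu,b_\nu$ with zero sum and entries bounded by $C$. The singular values of $B(\zeta)$ thus sum to at most $Cn$ for $|\zeta|\le2$.

*Step 2. Truncate the chaos.* This step follows the method of Han and Niles-Weed [12]. Let $ns_p$ be the nonzero singular values of $B(\zeta)$. Let $\phi_p,\chi_p$ be the left and right singular vectors, scaled to length $\sqrt n$. They have zero sum. For independent standard complex Gaussians $g_p$, put
$$U=\sum_p\sqrt{s_p}\,g_p\phi_p,\qquad V=\sum_p\sqrt{s_p}\,g_p\chi_p,\qquad W=\sum_ps_p|g_p|^2.$$
Wick's formula gives $(n)_\ell D_\ell(B(\zeta))=\mathbb E[e_\ell(U)\overline{e_\ell(V)}]$, where $e_\ell$ is the elementary symmetric polynomial.

Since $\sum_iU_i=0$, the AM–GM inequality gives $\prod_i|1+zU_i|^2\le(1+|z|^2W)^n$. Optimizing Cauchy's estimate yields
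$$|e_\ell(U)|^2\le\frac{n^n}{\ell^\ell(n-\ell)^{n-\ell}}W^\ell\le(n+1)\binom n\ell W^\ell.$$
The same holds for $V$. Therefore
$$|D_\ell(B(\zeta))|\le(n+1)\frac{\mathbb EW^\ell}{\ell!}=(n+1)\,[z^\ell]\prod_p(1-s_pz)^{-1}.\tag{5}$$
For $|\zeta|\le2$ this is at most $(n+1)C^\ell$. For $\zeta=1$, evaluating the product at $z=1+c$ bounds it by $C(n+1)(1+c)^{-\ell}$. Only the terms $\ell\le\ell_0=\min\{n,Ck\}$ are needed.

*Step 3. The bound $k^{d/(d+1)}$.* By (5), the polynomial $\sum_{\ell\le\ell_0}D_\ell(B(\zeta))$ is bounded by $2^{O(k)}$ on $|\zeta|=2$. To evaluate it at $1$, we need only its coefficients up to some degree $k'=O(k)$.

Expand each matched pair by (4), as in [2]. This gives
$$(n)_\ell D_\ell(B(\zeta))=\sum_{\mathbf r:\,\sum_\nu r_\nu=\ell}A_{\mathbf r}A'_{\mathbf r}\prod_\nu r_\nu!\Big(\frac{(\zeta t)^{|\nu|}}{\nu!}\Big)^{r_\nu}.$$
Here $A_{\mathbf r}$ is the coefficient of $\prod_\nu\omega_\nu^{r_\nu}$ in $\prod_i(1+\sum_\nu a_{\nu,i}\omega_\nu)$, and $A'_{\mathbf r}$ is defined likewise from the $b_\nu$.

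Multiply these factors one at a time, keeping only monomials with $r_0\le\ell_0$ and $\sum_\nu|\nu|r_\nu\le k'$. For any $\tau>0$, their number is at most $(\ell_0+1)e^{\tau k'}\prod_{\nu\ne0}(1-e^{-\tau|\nu|})^{-1}$. The natural logarithm of the product is
$$\sum_{j\ge1}\frac{(1-e^{-j\tau})^{-d}-1}{j}=O(\tau^{-d}).$$
Taking $\tau=k^{-1/(d+1)}$ proves the second bound.

*Step 4. The bound $k\log^2k/\log n$.* As in [18], use Möbius inversion to remove the constraint that indices be distinct:
$$\ell!\,(n)_\ell D_\ell(B)=\sum_{\pi,\pi'}w(G_{\pi,\pi'}),\qquad w(G)=\hom(G)\prod_v(-1)^{\deg v-1}(\deg v-1)!.$$
Here $\pi,\pi'$ are partitions of $[\ell]$, and $G_{\pi,\pi'}$ is the bipartite multigraph with their blocks as vertices and $[\ell]$ as edges. The quantity $\hom(G)$ is the sum, over labelings of the vertices by $[n]$, of the product of the entries of $B$ along the edges. It vanishes if some vertex has degree one.

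Let the *excess* $j(G)$ be the number of edges $e(G)$ minus the number of vertices. Then $|\hom(G)|\le C^\ell n^{\ell-j(G)}$. The absolute Möbius weights sum to $\ell!^2$, and $(n)_\ell\ge(n/e)^\ell$. Graphs of excess above $j_0$ therefore contribute at most $C^\ell\ell!\,n^{-j_0}$ to $D_\ell$. We may discard them for $j_0=\lceil Ck\log k/\log n\rceil$.

By the exponential formula, the retained terms can be read from the formal series
$$\exp\Big(\sum_{G\text{ connected}}\frac{w(G)}{|\operatorname{Aut}G|}\,u^{e(G)}v^{j(G)}\Big).$$
The sum is over isomorphism classes of minimum degree at least two. Automorphisms are edge permutations that preserve both partitions. All excesses are nonnegative, so we need only $e(G)\le\ell_0$ and $j(G)\le j_0$.

The graphs of excess zero are even cycles. A graph of excess $j\ge1$ is a subdivision of a multigraph with minimum degree at least three, which has at most $2j$ vertices and $3j$ edges. An isomorphism is determined by its action on the half-edges of that multigraph. Since $j\le\ell_0=O(k)$, all classes and automorphism counts can be listed in time $k^{O(j_0)}$.

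To compute $\hom(G)$, expand by (4) the $j+1$ edges outside a spanning tree. This leaves $k^{O(j_0)}$ sums over trees, each computable in polynomial time by eliminating leaves. The total time is $\operatorname{poly}(n,k)\,k^{O(j_0)}$. All numbers in Steps 3 and 4 are rationals of polynomial length. □

Together, the two theorems show how far the chaos decomposition can be improved.

**Corollary 1** (Optimal remainder). *There is a statistic $\widehat T_n$, computable in deterministic polynomial time, with*
$$|T_n-\widehat T_n|\le2^{-(\log n/\log\log n)^2}$$
*for all data in $[0,1]^d$ and all large $n$. Under Assumptions 1 and 2, for every $\delta>0$, no statistic computable in randomized polynomial time satisfies*
$$T_n-\widehat T_n=O_p\big(2^{-(\log n)^{2+\delta}}\big)$$
*on i.i.d. samples. Both statements also hold for $\bar T_n$.*

*Proof.* The first statement is the third bound of Theorem 2. A statistic violating the second would contradict Theorem 1(a) with $\delta/2$ in place of $\delta$. □

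*Remark* 1. The lower bounds include the null hypothesis $\rho_0=\rho_1$, but they concern high precision only. Theorem 2 supplies any inverse-polynomial accuracy for the test statistic of [14], in polynomial time and without Gibbs sampling.

*Remark* 2. When $d\ge2$ and $\alpha\le1$, we prove that the exponent $\alpha_d$ is optimal only for worst-case data. The i.i.d. case in this range is left open.

## A Appendix

**Proof of Lemma 1.** We borrow routing through intermediate addresses from [24], and the use of subexponentially many queries on blocks of variables from [6].

*Step 1. Route the graph.* We may assume that no row or column is zero. In the bipartite graph of the matrix, replace a vertex of degree at least four by a path $v'uv''$. Give two of its edges to $v'$ and the rest to $v''$. This preserves the number of perfect matchings. Repeat, and pad with an identity block. The permanent now counts the cycle covers of a digraph on $V=3m$ vertices, with in- and out-degrees at most three.

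Let $h=\lceil\sqrt{\log V}\rceil$ and $A=2^{h+3}$. Give the vertices distinct words $w_v\in[2^h]^h$. For each arc $(v,v')$, choose a word $z\in[A]^h$ and replace the arc by a path of length $2h$. Along the path, rewrite $w_v$ into $z$ from left to right, one position per step, and then rewrite $z$ into $w_{v'}$ in the same way. Put a loop at every new vertex. A cycle cover uses either the whole path or all its loops, so the count is unchanged. The new digraph has $N$ vertices, with $V\le N\le6hV$.

Each vertex $j$ has a word $w_j$ and a layer $\ell_j\in\mathbb Z_{2h}$, namely its position on its path. Original vertices have layer zero. We can choose the words $z$ one arc at a time so that $(\ell_j,w_j)$ determines $j$. Indeed, for $1\le s\le h$, a conflict in layer $s$ requires an earlier arc whose tail shares its last $h-s$ letters with $w_v$. There are at most $3\cdot2^{hs}$ such arcs, and each excludes a fraction $A^{-s}$ of the words. Layer $2h-s$ is treated in the same way using heads. The excluded fraction is at most $6\sum_{s\ge1}8^{-s}<1$. Exhaustive search takes polynomial time.

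*Step 2. Detect arcs by an inner product.* The step out of layer $\ell$ rewrites position $s(\ell)=1+(\ell\bmod h)$. Let $\Gamma(i)$ be the set of out-neighbors of $i$. It has at most three elements. They lie in layers $\ell_i$ or $\ell_i+1$, and their words agree with $w_i$ outside position $s(\ell_i)$.

Let $t_j\in[2hA^2]$ encode the triple $(\ell_j,\,w_{j,s(\ell_j-1)},\,w_{j,s(\ell_j)})$. For $e\in\{0,1\}$, put $Q_{j,e}=\sum_{s\ne s(\ell)}w_{j,s}^2$, where $\ell$ is the element of $\{\ell_j-1,\ell_j\}$ with parity $e$. Define
$$p(i,j)=2hA^2\prod_{j'\in\Gamma(i)}(t_j-t_{j'})^2+Q_{j,\,\ell_i\bmod2}+\sum_{s\ne s(\ell_i)}(w_{i,s}^2-2w_{i,s}w_{j,s}).$$

If the product is nonzero, then $p(i,j)>0$, because the last sum is at least $-hA^2$. Otherwise $t_j=t_{j'}$ for some $j'\in\Gamma(i)$. Then $\ell_i\in\{\ell_j-1,\ell_j\}$, and
$$p(i,j)=\sum_{s\ne s(\ell_i)}(w_{i,s}-w_{j,s})^2.$$
This vanishes exactly when $w_j$ and $w_{j'}$ agree outside position $s(\ell_i)$. The equality $t_j=t_{j'}$ gives agreement at that position and equality of layers, so in that case $j=j'$. Hence $p\ge0$, with equality exactly on arcs.

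Now $p(i,j)=\langle g_i,f_j\rangle$, where
$$f_j=(w_{j,1},\dots,w_{j,h},\,Q_{j,0},\,Q_{j,1},\,1,\,t_j,\dots,t_j^6)\in\mathbb N^{h+9}$$
and $g_i$ has integer entries of size $2^{O(h)}$. We must count the permutations with $\sum_i\langle g_i,f_{\sigma_i}\rangle=0$.

*Step 3. Compress to one coordinate.* Let $b=\lceil\log^4m\rceil$. Let $a_j$ be the integer with digits $f_j$ in the mixed radix $R_c=1+b\max_jf_{j,c}$, and put $q=\prod_cR_c$. The $a_j$ are distinct, so
$$N\le q\le(2b)^{h+9}A^h2^{O(h)}=m^{1+o(1)}.$$
For a block $I$ of at most $b$ indices, the sum $\Sigma_I(\sigma)=\sum_{i\in I}a_{\sigma_i}$ involves no carries. It is less than $q$ and determines $\sum_{i\in I}f_{\sigma_i}$.

For each coordinate $c$, partition $[N]$ into blocks of size at most $b$ on which $g_{i,c}$ is constant. This can be done with
$$M\le(h+9)\big(N/b+2^{O(h)}\big)=O(m/\log^3m)$$
blocks in all. The vector $\Sigma(\sigma)=(\Sigma_I(\sigma))_I\in\mathbb Z_q^M$ determines $\sum_i\langle g_i,f_{\sigma_i}\rangle$.

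For $\theta\in\mathbb Z_q^M$, put $u_i=\sum_{I\ni i}\theta_I\bmod q$. Then
$$\sum_\sigma e^{2\pi\mathrm i\langle\theta,\Sigma(\sigma)\rangle/q}=\operatorname{per}\big[e^{2\pi\mathrm i\,u_ia_j/q}\big].$$
Query all these permanents. Fourier inversion is an average with unimodular coefficients, so it gives the number of permutations with each value of $\Sigma$ within $1/4$. Round these numbers, and add those for which $\sum_i\langle g_i,f_{\sigma_i}\rangle=0$. The time is $q^{O(M)}=2^{O(m/\log^2m)}$. □

**Proof of Lemma 3.** Put $J=\lceil C_0K\log K\rceil$ and $\eta=2^{-J}$. We seek complex polynomials $P,Q$ of degree at most $J$ under the following constraints, each imposed separately on real and imaginary parts:

- the coefficients of $z^j$ are at most $2^{8K}32^{-j}$ in absolute value;
- $Q(\mathrm i)-1$ and all $P(z_l)-v_lQ(z_l)$ are at most $2^{10K}\eta$ in absolute value.

This is a rational linear program of polynomial size. We output $P(\mathrm i)/Q(\mathrm i)$, or zero if the program is infeasible.

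*Feasibility.* Let $E(z)=\prod(z-z_l)/(\mathrm i-z_l)$, with the product over the exceptional indices. On $|z|\le32$ we have $|E|\le33^K$, so $EF/G(\mathrm i)$ and $EG/G(\mathrm i)$ are bounded by $2^{8K}$. By Cauchy's estimate, their Taylor polynomials of degree $J$ satisfy the first constraint. The truncation errors on the unit disc are at most $2^{8K}\eta$. Since $E(\mathrm i)=1$ and $E$ vanishes at the exceptional nodes, the second constraint also holds.

*Correctness.* For any feasible pair, put $R=PG-QF$. On $|z|\le16$ we have $|P|,|Q|\le3\cdot2^{8K}$, and hence $|R|\le6\cdot2^{9K}$. At a nonexceptional node, the identity
$$R=(P-v_lQ)G-Q(F-v_lG)$$
gives $|R(z_l)|\le2^{12K}\eta$.

Choose $9K$ such nodes. Let $\omega$ be the monic polynomial with these roots, and let $R_0$ be the Lagrange interpolant of $R$ there. For large $C_0$,
$$|R_0(\mathrm i)|\le9K(20K^3)^{9K}2^{12K}\eta\le2^{-18K}.$$
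Hermite's formula gives
$$|R(\mathrm i)-R_0(\mathrm i)|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=16}\frac{\omega(\mathrm i)R(z)}{\omega(z)(z-\mathrm i)}\,dz\Big|\le7\cdot2^{9K}\,8^{-9K}.$$
Thus $|R(\mathrm i)|\le2^{3-18K}$. Since $|Q(\mathrm i)|\ge1/2$ and $|G(\mathrm i)|\ge2^{-K}$, the output differs from $F(\mathrm i)/G(\mathrm i)$ by at most $2^{4-17K}\le2^{-K}$. □
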